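# One Aggregator Is Enough: Selective Attention Networks Match 1-WL on Uncountable Features at Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph selective attention networks (SATs) were introduced with a theorem stating that, given a suitable encoder, they match the 1-dimensional Weisfeiler–Leman test (1-WL) on countable feature spaces. For real features, known guarantees use a number of aggregators per layer that grows with the graph. In this paper, we show that this growth is unnecessary. One fixed SAT with three heads, no MLP and no further aggregation operator matches 1-WL on all finite graphs with features in $\mathbb R^D$. With a linear skip connection, one scalar head suffices. More generally, $K$ scalar heads and $L$ layers capture $r$ rounds of 1-WL on all $N$-node graphs once $K(L-r+1)>ND$. We also prove that, for fixed $D$ and $3\le r=o(N)$, every continuous message-passing network with $K$ scalar aggregators needs $K(L-r+1)\ge(1-o(1))ND$. The trade-off is therefore optimal, including its leading constant.

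## 1 Introduction

The expressive power of message-passing graph neural networks (GNNs) is bounded by 1-WL, and injective aggregation attains this bound [2, 3]. He, Zhou, Ong and Cong [1] applied this principle to Selective Attention (SA). Their two theorems describe collisions of the Contractive and Subtractive apprehension spans. Their corollary states that a degree term and a suitable encoder remove these collisions when the feature space is countable. For uncountable spaces, they suggest adding other aggregation operators.

That suggestion reflects a real obstruction. A continuous aggregator that is injective on multisets of $n$ vectors in $\mathbb R^D$ needs at least $nD$ outputs [4, 5]. Accordingly, the best guarantees we know for pairs of $n$-node graphs with real features use about $2nD$ aggregated numbers in every layer [6]. Running such a construction one channel at a time would multiply the depth by that number.

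Our idea is to allow collisions and limit the damage they cause. For generic weights, the number of collision events that an input can cause in the entire network is at most its number of real coordinates. If each layer can be undone by one round of message passing, these events only delay the refinement. Real features then have an additive cost in depth. The contributions are as follows:

- We identify the refinement performed by an SA head with no encoder, for both spans and with structural dissimilarity included.
- We remove the countability assumption. Almost every choice of weights works for all graphs and all real features simultaneously, and captures $r$ rounds at all but $r+\lfloor ND/K\rfloor$ layers.
- We prove an asymptotically matching lower bound for all continuous message-passing networks.

## 2 Related work

**Countable features.** Zhang and Xie [7] analyzed the loss of cardinality in attention. Amir et al. [5] showed that one channel with an analytic non-polynomial activation and generic weights matches 1-WL. Bravo et al. [8] simplified the proof. Kojelis and Lutz [9] connect the corresponding question for rational weights at constant depth to Schanuel's conjecture.

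**Uncountable features.** Injective multiset maps exist with $2nD+1$ outputs [5, 10], and with $(2n-1)D$ outputs using sorting [11]. Networks of width proportional to the total input dimension simulate WL tests on all inputs [6, 12]. Davidson and Dym [13] obtain separation at width one in expectation, so the successful weights may depend on the pair of inputs. Our weights are fixed before the input, and our width is independent of the graph. Loukas [14] proved depth–width lower bounds for discrete tasks by counting bits.

**Tools.** Our layer uses additive coupling [15] with invertible linear mixing [16]. Coupling was applied to graphs in [17]. The count of collisions adapts the finite witness argument [5, 10, 18] to successive layers. Exchanging dimension for time is familiar from delay embeddings [19]. The lower bound applies the classical dual Stiefel–Whitney obstruction to embeddings [20].

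## 3 Reversible selective attention networks

In this section, we recall the SA layer, specify the networks to be analyzed, and give their cost.

### 3.1 Notations

Let $G$ be a finite simple undirected graph with $N$ nodes. Two graphs are compared through their disjoint union, in which case $N$ counts the nodes of both. The set $\mathcal N_i$ contains $i$ and its neighbors, and $d_i=|\mathcal N_i|$.

Node $i$ has a feature $x_i\in\mathbb R^D$ and a structural vector $p_i\in\mathbb R^C$. We put $s_{ij}=\|p_i-p_j\|^2$. The case $C=0$ means that no structural vectors are used.

For a function $y$ on the nodes, $\Pi(y)$ is the partition into its level sets. We write $\Pi\preceq\Pi'$ if $\Pi$ refines $\Pi'$.

### 3.2 Selective Attention layers

Fix $\beta\in(0,1]$ and a LeakyReLU whose two slopes are positive. A head of [1] acts on linearly mapped features $y_j=Wh_j$. It has its own parameters $\theta=(a_1,a_2,\gamma,\epsilon)$, with $\gamma,\epsilon\in(0,1)$. Define

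$$S_{ij}=(1-\gamma)\|y_i-y_j\|^2+\gamma s_{ij},\qquad T_{ij}=\frac{e^{S_{ij}}}{\sum_{k\in\mathcal N_i}e^{S_{ik}}}.$$

The Contractive span uses $\kappa_{ij}=e^{-\beta S_{ij}}$, and the Subtractive span uses $\kappa_{ij}=1-\beta T_{ij}$. The output is

$$\mathrm{SA}_\theta(y)_i=\sum_{j\in\mathcal N_i}\alpha_{ij}y_j+\frac{\epsilon}{d_i}y_i,\qquad 
\alpha_{ij}\propto\kappa_{ij}\,e^{\mathrm{LeakyReLU}(a_1\cdot y_i+a_2\cdot y_j)},\tag{1}$$

where $\sum_j\alpha_{ij}=1$. An isolated node has $\alpha_{ii}=1$. All results hold for either span.

To describe what a head can observe, define for $\tau\in\mathbb R$ and a set of nodes $B$

$$\pi_i^\tau(B)=\frac{\sum_{j\in B\cap\mathcal N_i}e^{\tau s_{ij}}}{\sum_{j\in\mathcal N_i}e^{\tau s_{ij}}}.$$

The *selective refinement* $\mathcal R\Pi$ of a partition $\Pi$ keeps $i$ and $j$ together exactly when:

- they lie in the same class of $\Pi$;
- $d_i=d_j$;
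- $\pi_i^\tau(B)=\pi_j^\tau(B)$ for all $B\in\Pi$ and all $\tau$.

Clearly $\mathcal R\Pi\preceq\Pi$. Since $\pi_i^\tau$ is additive, $\Pi\preceq\Pi'$ implies $\mathcal R\Pi\preceq\mathcal R\Pi'$. Moreover, $d_i\pi_i^0(B)=|B\cap\mathcal N_i|$. Hence **$\mathcal R$ is exactly one round of 1-WL when $C=0$, and is always at least as fine.**

### 3.3 The architecture

Fix $K\ge1$ and put $m=\max(D,2K)+1$. The initial state is $z_i^0=(x_i,0,\dots,0,1)\in\mathbb R^m$. Layer $l\ge1$ has $K$ scalar heads and an $m\times m$ matrix $M^l$ with last row $(0,\dots,0,1)$. It computes

$$y_i^{l,k}=(M^lz_i^{l-1})_k,\qquad 
z_i^l=\sigma_iM^lz_i^{l-1}+\sum_{k=1}^K\mathrm{SA}_{\theta^{l,k}}(y^{l,k})_i\,e_{K+k}.\tag{2}$$

Here $e_1,\dots,e_m$ is the standard basis. The heads read the first $K$ coordinates and write to the next $K$. We put $\Pi_l=\Pi(z^l)$ and allow two choices of $\sigma$.

**With a skip connection.** For $\sigma_i=1$, Eq. (2) is a $K$-head SA layer with a linear skip connection.

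**Without a skip connection.** For $\sigma_i=1/d_i$, Eq. (2) is computed by a SAT as defined in [1], with $K+2$ concatenated heads and input $h^0=z^0$. Indeed, suppose $z^{l-1}$ is a linear function of the hidden features $h^{l-1}$. Besides the $K$ scalar heads, use two heads on $M^lz^{l-1}$ that differ only in having $\epsilon=3/4$ and $\epsilon=1/4$. Twice their difference is $M^lz_i^{l-1}/d_i$. Thus $z^l$ is a linear function of $h^l$, and the next layer's matrices absorb this function.

### 3.4 Computational complexity

Eq. (2) has $O(m^2)$ parameters and takes $O(Nm^2+|E|(K+C+1))$ operations on a graph with $|E|$ edges. For fixed $D$ and $C$ and for $K=1$, Corollary 1 below reaches the stable partition in $O(N)$ layers. Each node then aggregates $O(N)$ numbers in total. Running $N$ layers of width $\Theta(N)$ aggregates $\Theta(N^2)$ numbers per node.

## 4 Theoretical analysis

In this section, we analyze a single head, then the whole network, and finally show that the resulting bound is optimal. Full proofs are in the supplementary materials.

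**Theorem 1.**

(a) *For every scalar- or vector-valued $y$ and every $\theta$, we have $\mathcal R\Pi(y)\preceq\Pi(\mathrm{SA}_\theta(y))$.*

(b) *Let $y$ be scalar-valued, let $y_i=y_j\ne0$, and let $\mathcal R\Pi(y)$ separate $i$ and $j$. Then the set of $\theta\in\mathbb R^2\times(0,1)^2$ with $\mathrm{SA}_\theta(y)_i=\mathrm{SA}_\theta(y)_j$ has empty interior.*

The exceptional parameters in Theorem 1 depend on the input. Over uncountably many inputs, they can cover the whole parameter space. The main theorem shows that each input is nevertheless exceptional at only a few layers.

**Theorem 2.** *Let $\mathcal X\subseteq\mathbb R^{D+C}$ be a countable union of semialgebraic sets of dimension at most $q$. Draw the free weights in Eq. (2), for all layers, independently from distributions with densities. With probability one, the following hold simultaneously for every $N$, every $N$-node graph, all inputs $(x_i,p_i)\in\mathcal X$, and every $r\ge0$:*

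(a) *$\mathcal R^l\Pi_0\preceq\Pi_l$ for every $l\ge0$.*

(b) *$\Pi_l\preceq\mathcal R^r\Pi_0$ for all but at most $r+\lfloor Nq/K\rfloor$ indices $l\ge0$.*

One may always take $\mathcal X=\mathbb R^{D+C}$ and $q=D+C$. The features and structural vectors can then be chosen with full knowledge of the weights.

The hidden features of the $(K+2)$-head SAT satisfy $\mathcal R\Pi_{l-1}\preceq\Pi(h^l)\preceq\Pi_l$. So Theorem 2 and the next corollary hold for them as well.

**Corollary 1.** *Almost surely, in the setting of Theorem 2:*

(a) *At all but at most $N-1+\lfloor Nq/K\rfloor$ layers, $\Pi_l$ equals the stable partition $\mathcal R^{N-1}\Pi_0$. For $C=0$, this is the stable 1-WL partition.*

(b) *If $K(L-r+1)>Nq$, the concatenation $(z^0,\dots,z^L)$ separates all nodes that $r$ rounds of 1-WL separate.*

(c) *If $K>Nq$, then $\Pi_l=\mathcal R^l\Pi_0$ for every $l$.*

*Moreover, for $\mathcal X=\mathbb R^{D+C}$ there is one sequence of rational weights for which Theorem 2 holds with $Nq+\log_2N$ in place of $Nq$.*

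Part (c) covers both previously studied regimes. With $q=0$, it gives the countable-feature conclusion of [1] with no encoder. With $q=D$ and two $n$-node graphs, it gives the familiar $K=2nD+1$. Parts (a) and (b) apply to every smaller $K$, down to $K=1$.

For the converse, let $C=0$. A *continuous $K$-aggregator network* starts from a continuous function of $x_i$ and computes

$$z_i^l=U_l\Big(z_i^{l-1},\,d_i,\,A_l\big(z_i^{l-1},\{\!\{z_j^{l-1}:j\in\mathcal N_i\}\!\}\big)\Big),\qquad A_l(\cdot)\in\mathbb R^K.$$

The maps $U_l$ and $A_l$ are continuous for each degree and otherwise arbitrary. The states may have any finite dimension, and the network may depend on $N$ and $r$. Both versions of Eq. (2) have this form.

**Theorem 3.** *Let $L\ge r\ge3$ and $N\ge2$. Suppose that, on every $N$-node graph with features in $\mathbb R^D$, the states $(z^0,\dots,z^L)$ of a continuous $K$-aggregator network separate all nodes that $r$ rounds of 1-WL separate. Then*

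$$K(L-r+1)\ \ge\ D\big(N-2r-21N^{2/3}\log_2(2ND)\big).$$

For fixed $D$ and $r=o(N)$, the right side is $(1-o(1))ND$, which matches Corollary 1(b). Thus no combination of mean, maximum, sorting or other continuous operators improves the leading term achieved by scalar SA heads.

**Remarks.** Our proofs do not use the statements of [1]. The proof of the corollary there assumes that colliding multisets have different sizes, which its collision conditions do not imply.

The refinement $\mathcal R$ can be strictly finer than 1-WL. Take the disjoint union of $K_{2,3}$ and the graph obtained by subdividing each edge of $K_4$ once, with constant features. Then 1-WL sees only degrees. The rank-two factorization objective of [1] gives $PP^T=\sqrt6\,(u_1u_1^T+u_2u_2^T)$, where $u_1,u_2$ are the unit Perron vectors of the components. So $s_{ij}$ is a positive constant on the edges of the first component and half that constant on the second. Hence $\mathcal R^2\Pi_0$ separates the components.

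All results assume exact arithmetic, and we give no bound on separation margins. The successful layer may depend on the input. This is unavoidable, because a continuous state of fixed dimension cannot distinguish the centers of all large stars.

## 5 Conclusion

We have shown that Selective Attention matches 1-WL on uncountable feature spaces with a width independent of the graph. Reversibility makes the cost of real features an additive $ND/K$ layers, and this cost is asymptotically optimal. We leave open whether the same depth is attainable when all layers share their weights.

## Supplementary materials

### Proof of Theorem 1

Both parts concern nodes with a common value $y_i=y_j=c$. Let $B_u=\{k:y_k=u\}$ and $\omega_i(u)=\sum_{k\in B_u\cap\mathcal N_i}\kappa_{ik}$. If $d_i\ge2$, every $\kappa_{ik}$ is positive, and

$$\mathrm{SA}_\theta(y)_i=\frac{\sum_u u\,\omega_i(u)e^{\lambda(u)}}{\sum_u\omega_i(u)e^{\lambda(u)}}+\frac{\epsilon c}{d_i},\qquad \lambda(u)=\mathrm{LeakyReLU}(a_1\cdot c+a_2\cdot u).\tag{3}$$

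Below, $\propto$ hides a positive factor independent of $u$. For the Contractive span,

$$\omega_i(u)\propto e^{-\beta(1-\gamma)\|u-c\|^2}\pi_i^{-\beta\gamma}(B_u).\tag{4}$$

For the Subtractive span,

$$\omega_i(u)=d_i\pi_i^0(B_u)-\beta T_i(u),\qquad T_i(u)\propto e^{(1-\gamma)\|u-c\|^2}\pi_i^\gamma(B_u),\qquad\sum_uT_i(u)=1.\tag{5}$$

Part (a) follows from Eqs. (3)–(5), and is immediate for isolated nodes.

For (b), suppose that the outputs agree on an open box of parameters. Varying $\epsilon$ gives $d_i=d_j$, because $c\ne0$. If both nodes are isolated, $\mathcal R\Pi(y)$ does not separate them. So assume $d_i\ge2$.

Let $Y$ be the set of values of $y$ on $\mathcal N_i\cup\mathcal N_j$. Shrink the box so that each $a_1c+a_2u$, for $u\in Y$, has constant sign. Then $\lambda(u)=\langle a,\xi_u\rangle$, where $a=(a_1,a_2)$ and $\xi_u$ is a positive multiple of $(c,u)$. These vectors are distinct, again because $c\ne0$.

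Fix $\gamma$ in the box. Clearing denominators gives

$$\Phi(\omega_i,\omega_j):=\sum_{u,v\in Y}(u-v)\,\omega_i(u)\,\omega_j(v)\,e^{\langle a,\xi_u+\xi_v\rangle}=0$$

on an open set of $a$. The form $\Phi$ is bilinear and alternating.

Order $Y$ by a linear functional that takes distinct values on the $\xi_u$, and let $u_*$ be the largest element. By symmetry, assume $\omega_i(u_*)>0$. Choose $\mu$ so that $\eta=\omega_j-\mu\omega_i$ vanishes at $u_*$. Then $\Phi(\omega_i,\eta)=0$.

Suppose $\eta\ne0$, and let $v_*$ be the largest element of its support. The frequency $\xi_{u_*}+\xi_{v_*}$ occurs in exactly one nonzero term of $\Phi(\omega_i,\eta)$, with coefficient $(u_*-v_*)\omega_i(u_*)\eta(v_*)\ne0$. This contradicts the linear independence of exponentials with distinct frequencies. Hence $\omega_j=\mu\omega_i$.

For the Contractive span, Eq. (4) now gives $\pi_i^{-\beta\gamma}(B_u)=\pi_j^{-\beta\gamma}(B_u)$ for every $u$.

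For the Subtractive span, both weight vectors sum to $d_i-\beta>0$, so $\mu=1$. By Eq. (5), $\beta(T_i(u)-T_j(u))$ is an integer. Both $T_i(u)$ and $T_j(u)$ lie in $[0,1)$ if $u\ne c$, and both lie in $(0,1]$ if $u=c$. The integer is therefore zero, and $\pi_i^\gamma(B_u)=\pi_j^\gamma(B_u)$ for every $u$.

In either case, $\pi_i^\tau(B_u)=\pi_j^\tau(B_u)$ on an interval of $\tau$. By analyticity, this holds for all real $\tau$. So $\mathcal R\Pi(y)$ does not separate $i$ and $j$, a contradiction. ∎

### Proof of Theorem 2

Call a set *definable* if it is described by a first-order formula using real constants, $+$, $\times$, $<$ and $\exp$. These sets form an o-minimal structure [21]. We use the following standard consequences [22, Chapters 3–4].

- Definable sets are Borel and have a dimension, which is the usual one for semialgebraic sets.
- A definable subset of $\mathbb R^n$ has empty interior if and only if its dimension is less than $n$. It is then null and nowhere dense.
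- For a definable set $B$ and a coordinate projection, the set $B(j)$ of points whose fiber has dimension $j$ is definable. The part of $B$ over $B(j)$ has dimension $\dim B(j)+j$.

**Step 1: each layer can be undone in one round.** Almost surely, all $M^l$ are invertible. We claim that

$$\mathcal R\Pi_{l-1}\preceq\Pi_l\qquad\text{and}\qquad\mathcal R\Pi_l\preceq\Pi_{l-1}.\tag{6}$$

The first relation follows from Theorem 1(a) and monotonicity of $\mathcal R$. It gives part (a) by induction.

The last coordinate of $z_i^l$ is the $l$-th power of $\sigma_i$. So, for $l\ge1$, the state $z_i^l$ determines $\sigma_i$ and every $y_i^{l,k}=(z_i^l)_k/\sigma_i$. By Theorem 1(a), all head outputs of layer $l$ are constant on the classes of $\mathcal R\Pi_l$. Subtracting them from $z_i^l$ and applying $(\sigma_iM^l)^{-1}$ recovers $z_i^{l-1}$. This proves the second relation.

**Step 2: each layer has $2K$ tests.** Reveal the weights layer by layer. In layer $l$, first reveal rows $2K+1,\dots,m-1$ of $M^l$. Then reveal the following $2K$ blocks, with the projection blocks first. Each block has a test that an input passes or fails. Write $z=z^{l-1}$ and $y=y^{l,k}$.

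*Projection test $k$.* The block is row $k$ of $M^l$. The test passes if $y$ vanishes nowhere and $\Pi(y)=\Pi(z)$.

*Head test $k$.* The block consists of row $K+k$ and $\theta^{l,k}$. Put $o_i=(z_i^l)_{K+k}$. The test passes if $o_i\ne o_j$ for all pairs of the following two kinds:

- $z_i\ne z_j$;
- $z_i=z_j$, $y_i\ne0$, and $\mathcal R\Pi(y)$ separates $i$ and $j$.

On a fixed graph, each outcome is a definable condition on the input, the test's own block and the earlier weights.

Fix the input and the earlier weights. We claim that the blocks causing failure have empty interior. For a projection test, they form finitely many hyperplanes, since no $z_i$ is zero.

For a head test, consider one required pair. If $\sigma_iz_i\ne\sigma_jz_j$, then $o_i-o_j$ is a nonconstant affine function of row $K+k$. Otherwise, the last coordinates give $\sigma_i=\sigma_j$, so $z_i=z_j$ and Theorem 1(b) applies. The failure set is thus a finite union of definable sets with empty interior. This proves the claim.

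**Step 3: every input fails at most $Nq$ tests in total.** The set $\mathcal X^N$ is a countable union of semialgebraic sets of dimension at most $Nq$. Fix one such set $Z$ and a graph on $N$ nodes. For a finite set $I$ of tests, let $Z_I\subseteq Z$ be the set of inputs that fail every test in $I$.

Let $\nu$ be a test later than all tests in $I$, and let $\Theta$ be the open domain of its block. Fix the earlier weights and suppose $Z_I\ne\emptyset$. By Step 2, the definable set

$$B=\{(x,w)\in Z_I\times\Theta:\ x\text{ fails test }\nu\text{ with block }w\}$$

has dimension at most $\dim Z_I+\dim\Theta-1$.

Call $w$ *exceptional* if its fiber in $B$ has dimension $\dim Z_I$. By the fiber formula, the exceptional blocks form a set of dimension less than $\dim\Theta$. This set is null and nowhere dense. For every other block, $Z_{I\cup\{\nu\}}$ is empty or has smaller dimension than $Z_I$.

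Being exceptional is also definable jointly with the earlier weights, so Fubini's theorem applies. There are countably many choices of graph, $Z$, $I$ and $\nu$. Hence, almost surely, no block is exceptional for any of them. The dimension then drops with each test added to $I$, and $Z_I=\emptyset$ whenever $|I|>Nq$.

**Step 4: each $K$ failures cost at most one layer.** Fix a graph and an input. Let $f_l\le2K$ be the number of failed tests in layer $l$, so that $\sum_lf_l\le Nq$. There are three cases.

- If $f_l<K$, both tests pass for some $k$. Together with Eq. (6), this gives $\Pi_l=\mathcal R\Pi_{l-1}$.
- If $K\le f_l<2K$, some test passes. Nodes with equal states $z^l$ agree in every $y^{l,k}$ and every coordinate $K+k$. Any passed test therefore forces their states $z^{l-1}$ to agree, so $\Pi_l\preceq\Pi_{l-1}$.
- If $f_l=2K$, we still have $\mathcal R\Pi_l\preceq\Pi_{l-1}$ by Eq. (6).

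Define

$$\rho_l=\min\{j\ge0:\ \mathcal R^j\Pi_l\preceq\mathcal R^r\Pi_0\}.$$

Then $\rho_0\le r$. By monotonicity, the three cases show that $\rho_l$ is finite and

$$\rho_l\le\rho_{l-1}-\mathbf 1[\rho_{l-1}>0]+\lfloor f_l/K\rfloor.$$

Summing over $l$ and using $\rho_l\ge0$ gives

$$\#\{l\ge0:\rho_l>0\}\le r+\sum_l\lfloor f_l/K\rfloor\le r+\lfloor Nq/K\rfloor.$$

This is part (b). ∎

### Proof of Corollary 1

A partition of $N$ nodes can be strictly refined at most $N-1$ times. So $\mathcal R^{N-1}\Pi_0$ is stable, and Theorem 2 with $r=N-1$ gives (a). In (b), the $L+1$ available indices outnumber the $r+\lfloor Nq/K\rfloor$ exceptions. In (c), every layer falls under the first case of Step 4.

For rational weights, take $Z=\mathbb R^{N(D+C)}$ and number the tests $1,2,\dots$. Choose the rows that belong to no test to be rational and, together with the last row, linearly independent. Choose the block of test $\nu$ to be a rational point such that:

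- the rows chosen so far in its matrix remain independent;
- it is not exceptional for any graph with fewer than $2^\nu$ nodes and any $I\subseteq\{1,\dots,\nu-1\}$.

Only finitely many nowhere dense sets are excluded, so such a point exists. On an $N$-node graph, the dimension drop of Step 3 applies to all tests with $\nu>\log_2N$. At most $Nq+\log_2N$ tests fail, and Step 4 is unchanged. ∎

### Proof of Theorem 3

We first bound the number of continuous invariants needed to separate the orbits of a certain group. We then encode these orbits as 1-WL colors.

**Lemma.** *Let $H=\mathbb Z_2^k$ with $k\ge1$. Let $b=\sum_{j=1}^J2^{c_j}$ with integers $c_j\ge0$ and $J\ge1$, and put $n_j=2^{c_j}+1$. Let $H^J$ act by separate translations on*

$$V=\{(f_1,\dots,f_J):\ f_j:H\to\mathbb R^{n_j}\}.$$

*There is a ball centered at $0$ in $V$ such that every continuous invariant map from this ball to $\mathbb R^Q$ that separates orbits has $Q\ge(2^{k+1}-1)b$.*

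*Proof.* All cohomology has coefficients in $\mathbb F_2$. We use the projective bundle theorem [23]. For a real vector bundle $\mathcal E$ of rank $e$ over a compact manifold $B$, it states that

$$H^*(\mathbb P(\mathcal E))=H^*(B)[t]\Big/\Big(\sum_{i=0}^e w_i(\mathcal E)t^{e-i}\Big),\tag{7}$$

where $t$ is the first Stiefel–Whitney class of the tautological line bundle.

*One factor.* Suppose first that $J=1$, and write $n=2^c+1$. Identify the real characters of $H$ with linear forms over $\mathbb F_2$ in $t_1,\dots,t_k$. Each character occurs $n$ times in $V$. Let $V_i$ be the sum of the components with characters in $t_i+\langle t_1,\dots,t_{i-1}\rangle$. Let $X\subset V$ be the product of the unit spheres of $V_1,\dots,V_k$.

The action on $X$ is free: if the first nonzero coordinate of $g$ is the $i$-th, then $g$ acts as $-1$ on $V_i$. The quotient $B=X/H$ is a tower of projective bundles. Its $i$-th stage projectivizes the sum of $n$ copies of each line bundle with character in $\langle t_1,\dots,t_{i-1}\rangle$, and its tautological class is $t_i$. By Eq. (7),

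$$H^*(B)=\mathbb F_2[t_1,\dots,t_k]/(\phi_1^n,\dots,\phi_k^n),\qquad\phi_i=\prod_{\psi\in\langle t_1,\dots,t_{i-1}\rangle}(t_i+\psi).$$

The bundle $\mathcal E=(X\times V)/H$ has rank $2^kn$. Its total Stiefel–Whitney class is $w(\mathcal E)=\Omega^n$, where $\Omega=\prod_\psi(1+\psi)$ and the product runs over all characters.

Put $P_i(u)=\prod_{\psi\in\langle t_1,\dots,t_i\rangle}(u+\psi)$, with $P_0(u)=u$. By induction, $P_i$ is additive in $u$ and

$$P_i(u)=P_{i-1}(u)P_{i-1}(u+t_i)=P_{i-1}(u)^2+\phi_iP_{i-1}(u).$$

Hence $\Omega=P_k(1)\equiv1$ modulo $(\phi_1,\dots,\phi_k)$. Squaring is additive and $2^{c+1}\ge n$, so $\Omega^{2^{c+1}}=1$ in $H^*(B)$. It follows that

$$w(\mathcal E)^{-1}=\Omega^{2^{c+1}-n}=\Omega^{n-2}.$$

The top component of this class is $(\phi_1\cdots\phi_k)^{n-2}$, of degree $(2^k-1)(n-2)$. It is nonzero by induction up the tower, because $\phi_i^{n-2}$ is monic in $t_i$ and has smaller degree than the relation $\phi_i^n$.

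*Several factors.* For general $J$, take the products of these spaces and bundles, and again call them $X$, $B$ and $\mathcal E$. Now $\mathcal E$ has rank $e=2^k(b+J)$. By the Künneth theorem, $w(\mathcal E)^{-1}$ has a nonzero component in degree $(2^k-1)(b-J)$.

*The obstruction.* By freeness and compactness, there is $\delta\in(0,1)$ with $\|gx-x\|>2\delta$ for all $x\in X$ and all nonidentity $g\in H^J$. If $\|v\|=\delta$, then $x+v$ and $x-v$ lie in different orbits. Take a ball containing all these points, and let $F$ be a map as in the statement. Then

$$(x,v)\longmapsto F(x+v)-F(x-v)$$

descends to a nowhere vanishing map on the sphere bundle of $\mathcal E$ that is odd on each fiber. This is a nowhere vanishing section of $Q$ copies of the tautological line bundle over $\mathbb P(\mathcal E)$. Therefore $t^Q=0$.

By Eq. (7), the monic polynomial $\sum_iw_i(\mathcal E)t^{e-i}$ divides $t^Q$ in $H^*(B)[t]$. The quotient is homogeneous of total degree $Q-e$. Setting $t=1$ shows that $w(\mathcal E)^{-1}$ vanishes above degree $Q-e$. Thus

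$$Q\ge2^k(b+J)+(2^k-1)(b-J)\ge(2^{k+1}-1)b.\qquad\square$$

**The graph.** Fix $k,b\ge1$, and use the binary expansion of $b$ in the lemma. Take a path on $r-2$ nodes, and call its ends the *hub* and the *tip*. They coincide if $r=3$. For each $j\le J$, add:

- a *selector* for each $g\in H$, adjacent to the hub;
- a *block* of $\lceil n_j/D\rceil$ data nodes for each $g\in H$;
- a *port* for each $(g,a)\in H^2$, adjacent to selector $g$ and to every node of block $g+a$.

Give each node a type. A path node has its position as its type, a selector has type $j$, a port has type $(j,a)$, and the $i$-th node of a block has type $(j,i)$. Types of different kinds of nodes are distinct. Assign each type a base point in $\mathbb R^D$.

For $f$ in the ball of the lemma, each node receives its base point as its feature. In block $g$ of part $j$, we also add the coordinates of $f_j(g)$, taken $D$ per node and padded with zeros. The base points are chosen far enough apart that each feature determines its node's type.

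**What 1-WL sees.** After one round, the color of port $(g,a)$ determines $j$, $a$ and $f_j(g+a)$. After two rounds, the color of selector $g$ determines $j$ and the translate $f_j(g+\cdot)$. After three rounds, the color of the hub determines the $H^J$-orbit of $f$. After $r$ rounds, so does the color of the tip.

**What the network sees.** Let $F(f)\in\mathbb R^{K(L-r+1)}$ list the values of $A_l$ at the hub for $l=3,\dots,L-r+3$. This map is continuous. It is also invariant, because translations are realized by graph automorphisms that preserve types and fix the hub.

The data nodes are at distance three from the hub, so its first two aggregates do not depend on $f$. Hence $F(f)$ determines the states of the hub through layer $L-r+3$. The tip is at distance $r-3$ from the hub and is connected to the data only through it. So $F(f)$ determines the states of the tip through layer $L$.

Suppose that two copies of the graph have at most $N$ nodes in total. Apply the hypothesis to their disjoint union, with inputs $f$ and $f'$, padded with isolated nodes. If $f$ and $f'$ lie in different orbits, 1-WL separates the tips in $r$ rounds, so $F(f)\ne F(f')$. The lemma gives

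$$K(L-r+1)\ge(2^{k+1}-1)b.\tag{8}$$

**Choice of parameters.** One copy has at most $r+2^kb/D+2\cdot4^kJ$ nodes, and $J\le\log_2(2b)$. Take

$$k=\Big\lceil\tfrac13\log_2N\Big\rceil,\qquad b=\Big\lfloor 2^{-k-1}D\big(N-2r-4^{k+1}\log_2(2ND)\big)\Big\rfloor.$$

If $b\ge1$, two copies fit into $N$ nodes and Eq. (8) holds. If $b\le0$, it holds trivially. Finally, $N^{1/3}\le2^k\le2N^{1/3}$ gives

$$\begin{aligned}(2^{k+1}-1)b&\ge D(N-2r)-4^{k+1}D\log_2(2ND)-2^{-k-1}DN-2^{k+1}\\&\ge D\big(N-2r-21N^{2/3}\log_2(2ND)\big).\end{aligned}$$

∎
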